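# When Does an Improvement Help? Safe Reforms in Experimentation with Endogenous Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker explores independent alternatives and can search for more. Fershtman and Pavan (2021a) show by example that improving a category of alternatives can make her use it less and adopt it less often. I determine which changes in a category avoid this in every environment of their model, with bounded payoffs and ties resolved in the category's favor. With one search technology, a change never lowers usage if and only if, at every nonnegative quantile of the category's effective value, the gain it confers is at least the discounted gain expected after drawing further alternatives. A parallel criterion is sufficient for adoption, and necessary under a regularity condition. With two search technologies and nonnegative indices, the only nontrivial changes that never lower usage are equivalent to a flat subsidy. If the speed of search is also unrestricted, an improvement's worst-case ratio of new to old usage is exactly its smallest gain in reservation value divided by its largest.

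*Keywords:* experimentation, search, consideration sets, comparative statics, stochastic orders

## 1 Introduction

When the arms of a bandit problem are given, raising an arm's index at every history leads the decision maker (DM) to use that arm more. Fershtman and Pavan (2021a; hereafter FP) show that this fails once she can search for arms to add to her consideration set (CS). Improving a category also makes search more attractive, and the extra search may displace the alternatives that were improved.

Their examples leave a policy maker without guidance. A sponsor of research or a regulator may know how a measure changes the category it targets. It rarely knows the DM's other options or her beliefs about what she might find. Which measures can it rely on, and how badly can the others fail?

This paper answers these questions. A *reform* replaces the payoff and learning process of one category with any other. It is *safe* if it never lowers the category's usage, whatever the rival alternatives and the search technology. Throughout, payoffs are bounded, FP's independence assumptions hold, and ties favor the category.

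The answer depends on one function. An alternative's effective value is the lowest index it reaches by an independent geometric time. Let $s(a)$ be the amount by which the reform raises the $a$-th quantile of this value. For nonnegative indices and $s\not\equiv0$, the results are as follows, where $U_n$ is the largest of $n$ uniform draws and $\delta$ is the discount factor.

| Search technologies | The reform is safe if and only if |
|---|---|
| None | $s\ge0$ |
| One | $s(a)\ge\delta\,\mathbb E\,s(\max\{a,U_n\})$ for all $a$ and all $n\ge0$ |
| Two or more | $s$ is a positive constant |

The middle row covers technologies that improve, deteriorate, or depend arbitrarily on past search outcomes. The main step is an exact formula for the largest increase in the index of search that an improvement can cause. This formula also gives a criterion for eventual adoption, which is sufficient in general and necessary under a regularity condition.

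I also measure the possible damage. With one technology, a reform that is safe for every fixed CS preserves a fraction $1-\delta$ of usage, and no larger fraction can be guaranteed. With two technologies, nonnegative indices, and search of unrestricted speed, I compute the worst case for each reform.

The criteria separate measures that look alike when the CS is fixed.

**Clinical trials.** At interior success probabilities, every increase in a treatment's prior, success rate, or reward lowers its usage in some environment. Compensation for failures never does.

**Regulatory approval.** With a constant testing cost, a partial subsidy for tests never lowers the probability of approval. Whether a prize for approval is safe does not depend on its size.

**Consumer search.** A known price cut never loses sales. A lower inspection cost loses sales in some environment whenever the product's value can lie between the outside option and its reservation value.

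Section 2 sets up the model. Sections 3 and 4 treat one and several search technologies. Sections 5–7 give the applications, and Section 8 discusses an extension and the limits of the results. Longer proofs are in the Appendix.

### 1.1 Related literature

I take the model and its index theorem from FP. That theorem builds on Gittins and Jones (1974) and belongs to the theory of branching bandits (Weiss, 1988; Keller and Oldale, 2003). FP establish adverse effects in parametric examples. Fershtman and Pavan (2021b) study changes in the search technology, which I hold fixed.

Effective values go back to the prevailing charges of Weber (1992). They underlie the discrete-choice representations of Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018). FP, Greminger (2022), and Zhang (2026) extend these representations to discovery and nested search. Lemma 2 is a pathwise result of the same kind for general arms. The method of combining problems through their values against a riskless arm is due to Whittle (1980). Chawla, Christou, Harlev and Scully (2024) use it to turn comparisons of single alternatives into payoff guarantees. My concern is with the choices a reform induces.

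In stationary sampling from one distribution, search duration is governed by the excess wealth order (Chateauneuf, Cohen and Meilijson, 2004; see also Zhou, 2022, and, for the dispersive order, Choi and Smith, 2016). That order reappears here in the limit of fast search. What is new is that tests against stationary technologies suffice for all history-dependent technologies, batches, and rival arms. To my knowledge, the adoption criterion and the results for several technologies are also new.

## 2 Model

In each period the DM either explores one alternative (an *arm*) in her CS or searches. She maximizes expected discounted payoffs, with $\delta\in(0,1)$.

**Arms.** Each arm has an observed category, which specifies an initial state and a Markov process of states and flow payoffs $u_t$. Arms evolve independently, and only when explored. One category, $\alpha$, is singled out, and every $\alpha$-arm enters the CS in its initial state. All other arms are *rivals*. They include an outside option paying zero.

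**Search.** A search in state $\omega$ produces a cost $c\ge0$, a finite batch of new arms, and a new state $\omega'$. The law of this outcome depends only on $\omega$, which may record all previous search outcomes. The technology is *stationary* if costs and batches are i.i.d.

An *environment* consists of the rival categories, a finite initial CS, and one search technology, with uniformly bounded payoffs and costs. A fixed CS is the case in which search is costly and brings nothing.

**Behavior and outcomes.** An arm's index is

$$
\sup_{\tau\ge1}\ \frac{\mathbb E\sum_{t<\tau}\delta^tu_t}{\mathbb E\sum_{t<\tau}\delta^t}.
$$

The index of search, $\sigma(\omega)$, is the same ratio maximized over plans that use only search and the arms it brings. FP show that selecting an option with the highest index is optimal. I break ties in favor of $\alpha$-arms, then search, then rivals, using a fixed order within each group. The outcomes of interest are *usage* and *adoption*:

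$$
Q=(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^t\mathbf 1\{\text{an $\alpha$-arm is explored at }t\},
$$

$$
P=\Pr(\text{from some period on, only $\alpha$-arms are explored}).
$$

**Reforms.** A reform replaces the process of category $\alpha$ with another bounded process. The DM knows of the reform, and the environment is unchanged. Hats denote post-reform objects. The reform is *usage-safe* if $\hat Q\ge Q$ in every environment, and *adoption-safe* if $\hat P\ge P$ in every environment.

**Effective values.** Let $I_0,I_1,\dots$ be the successive indices of an $\alpha$-arm. Let $T$ be independent of them, with $\Pr(T=t)=(1-\delta)\delta^t$ for $t\ge0$. The arm's *effective value* and *floor* are

$$
W=\min_{t\le T}I_t,\qquad Z=\inf_{t\ge0}I_t .
$$

The standard formula for the value of an arm against a riskless payoff $x$ (see Lemma 1) gives

$$
L(x)\equiv\mathbb E(W-x)^+=(1-\delta)\sup_{\tau\ge0}\mathbb E\sum_{t<\tau}\delta^t(u_t-x). \tag{1}
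$$

Let $w$ and $z$ be the right-continuous quantile functions of $W$ and $Z$ on $(0,1)$. Thus $w(a)\ge x$ if and only if $\Pr(W\ge x)\ge1-a$. The *gain* from the reform is $s=\hat w-w$.

Let $M_n$ be the maximum of $n$ independent copies of $W$, and $U_n$ the maximum of $n$ independent uniforms, with $M_0=-\infty$ and $U_0=0$. Call the category *regular* if $\Pr(Z\ge x)>0$ for all $x\in[0,I_0)$. This says that an arm strictly worth trying against a riskless alternative has some chance of being kept forever.

**Remark 1 (Speed of search).** Cut each period into $K$ parts. Let a search take one part, and let an $\alpha$-arm pay its expected flow payoff for $K$ parts before changing state. This is again an instance of the model. Stopping inside a period is never better than stopping at one of its ends, so by (1) the law of $W$ is unchanged. Varying the *speed of search* therefore means replacing $\delta$ with $\delta^{1/K}$ while holding the laws of $W$ and $\hat W$ fixed.

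## 3 Safe Reforms and Key Implications

### 3.1 Characterization

For $n\ge0$, let $g_n(x)$ be the solution $g$ of

$$
g=\delta\left(\mathbb E\max\{\hat M_n,x+g\}-\mathbb E\max\{M_n,x\}\right). \tag{2}
$$

The right side is a nondecreasing contraction in $g$. Hence the solution is unique and continuous in $x$. Moreover, $D\ge g_n(x)$ if and only if $D$ is at least the right side evaluated at $D$. Define

$$
G(v)=\sup\{g_n(x):n\ge0,\ x\ge v\}.
$$

Since $g_0=0$, we have $G\ge0$. Call the reform an *improvement* if $\hat L\ge L$ on $[0,\infty)$.

**Theorem 1.**

*(i) A reform is usage-safe if and only if*

$$
s(a)\ge\delta\,\mathbb E\,s(\max\{a,U_n\})\quad\text{for all }n\ge0\text{ and all }a\text{ with }w(a)\ge0. \tag{3}
$$

*This is equivalent to*

$$
\hat w(a)-w(a)\ge G(w(a))\quad\text{whenever }w(a)\ge0. \tag{4}
$$

*If these conditions fail, usage falls in some environment with a stationary technology.*

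*(ii) A reform is adoption-safe if it is an improvement and*

$$
\hat z(a)-z(a)\ge G(z(a))\quad\text{whenever }z(a)\ge0. \tag{5}
$$

*If the pre-reform category is regular, both requirements are also necessary.*

*(iii) For any improvement and any $v\ge0$, the supremum of the post-reform index of search, over all technologies with pre-reform index $v$, is $v+G(v)$.*

**Proof.** See the Appendix. □

The case $n=0$ of (3) requires $s(a)\ge0$ whenever $w(a)\ge0$. This is the exact condition for safety with a fixed CS. The other cases limit how far the reform may favor good realizations over mediocre ones.

Part (iii) explains the two criteria. An arm that would have held off search at level $v$ must now hold it off at a level as high as $v+G(v)$. Usage and adoption face the same hurdle, applied to $W$ and to $Z$ respectively.

The following bounds, proved in the Appendix, often make it unnecessary to compute $G$:

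$$
\delta(\hat I_0-I_0)^+=G(I_0)\le G(v)\le\delta\sup_a s(a)^+\qquad(0\le v\le I_0). \tag{6}
$$

### 3.2 Implications for the design of reforms

**Corollary 1 (Raising the bottom).** *Suppose $\hat W$ and $\hat Z$ have the laws of $\psi(W)$ and $\psi(Z)$. Suppose that, on $(-\infty,I_0]$, $\psi$ is nondecreasing and $\psi(x)-x$ is nonnegative and nonincreasing. Then the reform is usage-safe and adoption-safe.*

**Proof.** The reform is an improvement. Fix $v\in[0,I_0]$ and let $D=\psi(v)-v$. For $x\ge v$ and $m\le I_0$, we have $\max\{\psi(m),x+D\}\le\max\{m,x\}+D$. Hence $G(v)\le D$. Since $\psi$ is continuous and nondecreasing, it maps quantiles to quantiles, so (4) and (5) hold. □

**Corollary 2 (Repairing a reform).** *A reform combined with a subsidy $t$ for each use of an $\alpha$-arm is usage-safe if and only if*

$$
(1-\delta)\,t\ \ge\sup_{n\ge0,\ w(a)\ge0}\big[\delta\,\mathbb E\,s(\max\{a,U_n\})-s(a)\big].
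$$

This follows from (3), because the subsidy replaces $s$ with $s+t$.

**Corollary 3 (Unknown speed of search).** *A reform is usage-safe at every speed of search if and only if*

$$
s(a)\ge\max\Big\{0,\ \frac1{1-a}\int_a^1s(b)\,db\Big\}\quad\text{whenever }w(a)\ge0.
$$

**Proof.** For necessity, take $n=0$ and $n=1$ in (3) and let $\delta\to1$. Conversely, the tail average $\bar s(b)=(1-b)^{-1}\int_b^1s$ has derivative $(\bar s-s)/(1-b)\le0$ almost everywhere on $[a,1)$. Thus $\int_b^1(s-s(a))\le0$ for all $b\ge a$. For $n\ge1$, the density of $U_n$ on $[a,1]$ is a nonnegative mixture of indicators of such intervals $[b,1]$. Therefore $\mathbb E\,s(\max\{a,U_n\})\le s(a)$, which implies (3). □

For nonnegative effective values, this says that $\hat W$ is stochastically larger than $W$ but smaller in the excess wealth order (Shaked and Shanthikumar, 2007).

When the criterion fails, the loss can be large.

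**Proposition 1.** *If $s(a)\ge0$ whenever $w(a)\ge0$, then $\hat Q\ge(1-\delta)Q$ in every environment. The constant cannot be raised, even among reforms that increase payoffs by arbitrarily little.*

**Proof.** See the Appendix. □

## 4 Competing Search Technologies

Now let the DM have finitely many search technologies with independent outcomes. Ties between them are broken in a fixed order. The index policy remains optimal, as FP note and the Appendix verifies.

For $k>0$, let the reservation value $r(k)$ solve $L(r(k))=k$. Define

$$
h^-=\inf_{k>0}\,[\hat r(k)-r(k)],\qquad h^+=\sup_{k>0}\,[\hat r(k)-r(k)].
$$

Both are bounded in absolute value by $\sup|s|$.

**Theorem 2.**

*(i) With any finite number of technologies, $h^+\hat Q\ge h^-Q$.*

*(ii) Suppose $W$ and $\hat W$ are nonnegative and have different laws. Then $\hat Q\ge Q$ in every two-technology environment if and only if $\hat W$ has the law of $W+t$ for a constant $t>0$. In that case $\hat Q\ge Q$ with any finite number of technologies.*

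*(iii) Under the assumptions of (ii), the infimum of $\hat Q/Q$, over all speeds of search and all two-technology environments with $Q>0$, is $h^-/h^+$ if $h^->0$ and zero otherwise.*

*(iv) Suppose $\Pr(Z>0)>0$ and $\hat L(y)>L(y)$ for some $y\ge0$. For every $p\in(0,1)$, there is a two-technology environment with $P=1$ and $\hat P\le p$.*

**Proof.** See the Appendix. □

With one technology, a reform changes when the DM searches. With two, it also changes where she searches. Unless the gain is constant, one source of $\alpha$-arms can benefit more per unit of usage than another. The DM may then switch to that source even though it yields less usage.

Part (iv) applies even to a flat subsidy. The DM discounts the future and the adoption probability does not. A subsidy can therefore move her from a slow, certain source of $\alpha$-arms to a fast, unlikely one.

The remaining sections return to one technology.

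## 5 Clinical Trials

An $\alpha$-treatment is effective with probability $p$. An effective treatment succeeds with probability $q$ on each use, and an ineffective one always fails. A success pays $y>0$. At belief $p$, the index is $(1-\delta+\delta q)pqy/(1-\delta+\delta pq)$, by FP's equation (5).

FP find parameter values at which an improvement reduces usage. In fact, at interior probabilities, no improvement of the kinds they consider is safe.

**Proposition 2.** *Let $p,q,\hat p,\hat q\in(0,1)$.*

*(i) If $(\hat p,\hat q,\hat y)\ge(p,q,y)$, with at least one strict inequality, then usage falls in some environment whose technology is stationary and brings at most one treatment per search.*

*(ii) Paying $b\in(0,y)$ after each failure of an $\alpha$-treatment is usage-safe and adoption-safe.*

**Proof.** (i) Indices are positive and tend to zero along a run of failures. Hence $s(a)\to0$ as $a\to0$. By (1), $\mathbb EW=L(0)=pqy$. Thus $\mathbb E\,s(\max\{a,U_1\})\to\hat p\hat q\hat y-pqy>0$, and (3) fails for $n=1$. The counterexamples for $n=0$ and $n=1$ in the proof of Theorem 1 have the stated form.

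(ii) Expected flow payoffs, and hence indices, are transformed by $\psi(x)=b+(1-b/y)x$. Apply Corollary 1. □

## 6 Experimentation Toward Regulatory Approval

Each test of an $\alpha$-product costs $\lambda>0$. The product is approved once the belief that it is sound passes a standard, and it then pays $y>0$ per period. Assume approval requires at least one test and $I_0>0$.

For $0\le x<I_0$, testing until the index falls to $x$ yields a positive surplus over $x$. Approval must therefore come first with positive probability, so the category is regular.

Adoption coincides almost surely with approval of an $\alpha$-product. An approved product's index is at least any index it had before, so it is never displaced. Conversely, a nonnegative index requires a conditional probability of approval of at least $(1-\delta)\lambda/y$. By Lévy's zero-one law, a product is almost surely not tested forever.

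**Proposition 3.**

*(i) Lowering the testing cost to $\hat\lambda\in(0,\lambda)$ is adoption-safe.*

*(ii) Raising the reward to $\hat y>y$ is adoption-safe if and only if $\Pr\big(0\le Z<\delta I_0-(1-\delta)\lambda\big)=0$.*

*(iii) Suppose tests are pass-or-fail and sound products always pass. Then any reduction in the standard that still requires a test is adoption-safe.*

**Proof.** (i) Apply Corollary 1 with $\psi(x)=y-(y-x)(y+\hat\lambda)/(y+\lambda)$.

(ii) Every index $x$ rises by $\kappa(x+\lambda)\ge0$, where $\kappa=(\hat y-y)/(y+\lambda)$. The bounds in (6) coincide, so $G=\delta\kappa(I_0+\lambda)$ on $[0,I_0]$. Substituting in (5) gives the condition.

(iii) The index is nondecreasing along a run of passes and equals $-\lambda$ after a failure. Thus $Z=I_0$ on paths leading to approval, and $Z=-\lambda$ otherwise. The reform weakly raises payoffs path by path. It therefore weakly raises $L$, $I_0$, and the probability of such paths. Condition (5) follows from $G(I_0)\le\hat I_0-I_0$. □

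So the adverse effect of a lower standard found by FP requires that sound products sometimes fail tests.

## 7 Consumer Search

Inspecting an $\alpha$-product costs $\lambda>0$ and reveals a bounded flow value $y$, which the consumer receives whenever she selects the product afterwards. This is FP's version of the boxes of Weitzman (1979), and adoption means purchase. Assume $I_0>0$. Then $Z=\min\{I_0,y\}$ and the category is regular. Also, $W$ equals $I_0$ with probability $1-\delta$ and equals $Z$ otherwise.

**Proposition 4.** *A price cut, which replaces $y$ with $y+t$ for $t>0$, is adoption-safe. If $\Pr(0\le y<I_0)>0$, no reduction in the inspection cost is adoption-safe.*

**Proof.** After a price cut, $I_0\le\hat I_0\le I_0+t$. Corollary 1 applies with $\psi(x)=\min\{x+t,\hat I_0\}$. After a reduction in $\lambda$, we have $\hat I_0>I_0$, so $G>0$ on $[0,I_0]$ by (6). But $\hat z(a)=z(a)$ whenever $0\le z(a)<I_0$, which violates (5). □

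## 8 Extensions

**Bounded batches.** Suppose each search is known to bring at most $\bar n\ge1$ arms of category $\alpha$. Theorem 1 then holds with $n\le\bar n$ in (3) and in the definition of $G$. Lemma 3 uses only batch sizes that can occur, Step 4 of the theorem's proof treats each $n$ separately, and each counterexample uses a single batch size.

**Limits.** The counterexamples may use a rival with a large riskless payoff. A policy maker who can rule out such rivals may have more safe reforms available. With one technology, I have not determined the worst-case loss from each given reform. Nor do the results cover problems in which exploring one arm is informative about other arms or about search.

## 9 Appendix

Let $S$ be a finite collection of arms, with or without one search technology. Let $V(S;m)$ be the optimal average payoff when a riskless arm paying $m\ge0$ is added to $S$. When $S$ is only a technology in state $\omega$, write $V(\omega;m)$, and let $V^S(\omega;m)$ be the payoff from searching once and then acting optimally.

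The first lemma restates FP's Theorem 1, their equation (19), and their Lemmas 1, 2 and 4. In their notation, $\Pr(Y_S\le v)=\mathbb E[\delta^{\kappa(v)}\mid S]$ for $v\ge0$, where $\kappa(v)$ is the time needed to bring all indices weakly below $v$.

**Lemma 1 (FP).**

*(a) Selecting an option with the highest index is optimal, however ties are broken.*

*(b) There is a random variable $Y_S\ge0$, at most the positive part of the highest index in $S$, such that $V(S;m)=\mathbb E\max\{m,Y_S\}$. For a union, $Y$ has the law of the maximum of independent copies of the parts' variables. For a new $\alpha$-arm, it has the law of $W^+$.*

*(c) $V^S(\omega;m)-m$ has the sign of $\sigma(\omega)-m$.*

It follows that

$$
\begin{aligned}
V(\omega;m)&=\max\{m,V^S(\omega;m)\},\\
V^S(\omega;m)&=\mathbb E\big[-(1-\delta)c+\delta V(\omega';\max\{m,M_n,B\})\big].
\end{aligned}\tag{7}
$$

Here $n$ is the number of new $\alpha$-arms and $B$ is the variable $Y$ of the new rivals. Given the search outcome, $M_n$, $B$ and $Y_{\omega'}$ are independent. System (7) is a contraction, so it has a unique solution with $V-m$ bounded. The function $V^S$ is nondecreasing and $\delta$-Lipschitz in $m$.

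The next lemma is deterministic. Fix a bounded index sequence for each arm. Let $C_k$ and $\sigma_k$ be the CS and the index of search after $k$ searches. Let $A_k$ be the highest infimum of an $\alpha$-arm's index sequence in $C_k$, or $-\infty$ if there is no such arm. Say that a rival *yields to* $y$ if some term of its index sequence is at most $y$.

**Lemma 2.** *The index policy eventually explores only $\alpha$-arms if and only if, for some $k\ge0$,*

$$
\begin{aligned}
&\text{for each }l<k,\text{ every rival in }C_l\text{ yields to }\sigma_l;\\
&A_k\ge\sigma_k,\text{ and every rival in }C_k\text{ yields to }A_k.
\end{aligned}\tag{8}
$$

**Proof.** Consider either the group of $\alpha$-arms or the group of rivals. Whenever an option outside the group is selected, each arm in the group is at the lowest index it has had so far. To see this, note that during a spell devoted to the group, the highest outside index $y$ is constant. Any arm explored in the spell starts at an index of at least $y$, is explored only at such indices, and ends the spell at an index of at most $y$. The claim follows by induction over spells.

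Suppose only $\alpha$-arms are explored from some period on. Take the first such period, and let $k$ be the number of searches before it. The first line of (8) holds because those searches took place. From this period on, the highest index $y$ among rivals and search is constant. Some $\alpha$-arm is explored infinitely often. It starts at its running minimum, and all its remaining indices are at least $y$. Hence $A_k\ge y$, which gives the second line.

Conversely, take the least $k$ satisfying (8). Then $A_l<\sigma_l$ for $l<k$, since otherwise $l$ would satisfy (8). Initially and after each search, every arm is at its running minimum. So after $l<k$ searches, each $\alpha$-arm has a current or future index below $\sigma_l$, and each rival has one at most $\sigma_l$. No arm is explored at such an index before the next search, which therefore occurs in finite time.

After $k$ searches, some $\alpha$-arm always has an index of at least $A_k\ge\sigma_k$. Search is never selected again, and each rival is explored only finitely often. □

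Draw the whole sequence of search outcomes and all arms' paths in advance. Then $P$ is the probability of event (8), in which the $\alpha$-arms enter only through independent copies of $Z$.

For usage, give each arm and the search technology an independent copy of $T$, and freeze each option after it has been selected that many times. A frozen option keeps its index, and a frozen search brings nothing. The frozen and original systems agree until a frozen option is selected, and that option is then selected forever.

By memorylessness, this first happens in period $t$ with probability $(1-\delta)\delta^t$, independently of the original trajectory. Hence $Q$ is the probability of event (8) in the frozen system, in which the $\alpha$-arms enter only through independent copies of $W$.

**Lemma 3.** *Let $v,D\ge0$, and suppose that*

$$
\delta\big(\mathbb E\max\{\hat M_n,x+D\}-\mathbb E\max\{M_n,x\}\big)\le D\quad\text{for all }n\ge0,\ x\ge v.
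$$

*Then $\hat V^S(\omega;m+D)\le V^S(\omega;m)+D$ for all $\omega$ and all $m\ge v$.*

**Proof.** Let

$$
e=\sup_{\omega,\ m\ge v}\big(\hat V(\omega;m+D)-V(\omega;m)-D\big)^+<\infty .
$$

For $y\ge v+D$, Lemma 1(b) gives

$$
\hat V(\omega';y)\le V(\omega';y-D)+D+e=\mathbb E\max\{y,Y_{\omega'}+D\}+e .
$$

Condition on the search outcome and put $X=\max\{m,B,Y_{\omega'}\}$. This variable is at least $v$ and is independent of the new $\alpha$-arms. Therefore

$$
\begin{aligned}
\delta\,\mathbb E\,\hat V(\omega';\max\{m+D,\hat M_n,B\})
&\le\delta\,\mathbb E\max\{\hat M_n,X+D\}+\delta e\\
&\le\delta\,\mathbb E\max\{M_n,X\}+D+\delta e\\
&=\delta\,\mathbb E\,V(\omega';\max\{m,M_n,B\})+D+\delta e .
\end{aligned}
$$

By (7), $\hat V^S(\omega;m+D)\le V^S(\omega;m)+D+\delta e$. Thus $e\le\delta e$, and $e=0$. □

Taking $D=G(v)$ and using Lemma 1(c), we obtain, for every $v\ge0$,

$$
\sigma(\omega)\le v\ \Longrightarrow\ \hat\sigma(\omega)\le v+G(v). \tag{9}
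$$

For an improvement, replacing one arm at a time shows that $\mathbb E\max\{\hat M_n,x\}\ge\mathbb E\max\{M_n,x\}$ for $x\ge0$. In particular $g_n(x)\ge0$. Lemma 3, with $v=D=0$ and the two processes exchanged, then gives

$$
\hat V\ge V,\qquad\text{and}\qquad\sigma(\omega)\ge0\ \Longrightarrow\ \hat\sigma(\omega)\ge\sigma(\omega). \tag{10}
$$

The counterexamples use a *jackpot*. This is a riskless rival whose payoff $R$ exceeds every index it competes with, before and after the reform. Once found, it is used forever.

**Lemma 4.** *Fix an improvement, $n\ge1$, $0\le v\le x$, and $0<\varepsilon_2\le\varepsilon_1<1$. There is a technology with the following properties.*

1. *Each search brings either $n$ arms of category $\alpha$ or a jackpot. The jackpot has probability $\varepsilon_1$ at the first search and $\varepsilon_2$ at later ones.*
2. *Before the reform, the first search has index $v$ and later searches have index $x$.*
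3. *After the reform, these indices are $v+d(1-\varepsilon_1)/(1-\varepsilon_2)$ and $x+d$, where $d\ge0$ solves*

$$
d=\delta(1-\varepsilon_2)\big(\mathbb E\max\{\hat M_n,x+d\}-\mathbb E\max\{M_n,x\}\big).
$$

*Moreover, $d\to g_n(x)$ as $\varepsilon_2\to0$. If $v=x$ and $\varepsilon_1=\varepsilon_2$, the technology is stationary.*

**Proof.** The right side of the equation for $d$ is a contraction, is continuous in $\varepsilon_2$, and is nonnegative at $d=0$. This gives the claims about $d$, which does not depend on $R$. Define the costs of the first and later searches by

$$
\begin{aligned}
(1-\delta)c_1&=\delta\big[(1-\varepsilon_1)\mathbb E\max\{M_n,x\}+\varepsilon_1R\big]-v,\\
(1-\delta)c_2&=\delta\big[(1-\varepsilon_2)\mathbb E\max\{M_n,x\}+\varepsilon_2R\big]-x .
\end{aligned}
$$

Take $R$ above $x+d$ and all $\alpha$-indices, and large enough that both costs are nonnegative.

At later searches, substitute $V=\max\{m,x\}$ in (7). This gives $V^S=x$ for $m\le x$ and $V^S<m$ for $m>x$. So it is the solution, and the index is $x$. At the first search, $V^S=v$ on $[0,x]$, so the index is $v$.

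After the reform, the same substitution gives $\hat V=\max\{m,x+d\}$ at later searches. At the first search, $\hat V^S=v+d(1-\varepsilon_1)/(1-\varepsilon_2)$ on $[0,x+d]$. This constant lies in that interval, so it is the index. □

**Proof of Theorem 1.** Part (iii) follows from (9) and from Lemma 4 with $\varepsilon_1=\varepsilon_2\to0$. The rest takes five steps.

*Step 1: sufficiency of (4) and (5).* Condition (4) implies $\hat w^+\ge w^+$, so in both cases the reform is an improvement. Couple the two problems with the same search outcomes and rival paths and, for usage, the same freezing times for search and rivals. Couple each $\alpha$-arm's two values ($W$ and $\hat W$, or $Z$ and $\hat Z$) through a common uniform quantile.

Suppose (8) holds at $k$ before the reform. The outside option is a rival, so $\sigma_l\ge0$ for $l<k$, and $A_k\ge0$. By (10), $\hat\sigma_l\ge\sigma_l$ for $l<k$, which preserves the first line of (8). Applying (4) or (5) to the arm that attains $A_k$, and then (9), gives

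$$
\hat A_k\ge A_k+G(A_k)\ge\max\{A_k,\hat\sigma_k\}.
$$

This preserves the second line.

With a fixed CS, only $k=0$ is possible and $\sigma_0=\hat\sigma_0<0$. The same coupling then shows that the case $n=0$ of (3) suffices for usage.

*Step 2: a safe reform is an improvement.* Suppose $\hat L(x)<L(x)$ for some $x\ge0$, so that $x<I_0$. Let the initial CS contain only the outside option and a riskless rival paying $x$. The first search brings one $\alpha$-arm or a jackpot, with equal probabilities. Later searches are costly and empty.

With $R$ large, choose the first cost so that $V^S(\omega;x)=x$. Then $\hat V^S(\omega;x)<x$, so $\hat Q=\hat P=0$. Before the reform, $Q=\delta\Pr(W\ge x)/2>0$ and $P=\Pr(Z\ge x)/2$. The latter is positive under regularity.

*Step 3: usage-safety implies (3).* Let $x=w(a)\ge0$. Suppose first that $s(a)<0$. Take a fixed CS with one $\alpha$-arm and a riskless rival paying $x$. Then

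$$
\hat Q=\Pr(\hat W\ge x)<1-a\le\Pr(W\ge x)=Q .
$$

Suppose next that (3) holds for $n=0$ at all relevant quantiles, so that the reform is an improvement, but fails at $a$ for some $n\ge1$. The right side of (2) at $g=s(a)$ equals $\delta\,\mathbb E\,s(\max\{a,U_n\})$. Hence $s(a)<g_n(x)$.

Take the stationary technology of Lemma 4, with jackpot probability $\varepsilon$ small enough that $x+d>\hat w(a)$. Start with $n$ arms of category $\alpha$ and the outside option. By Lemma 2,

$$
Q=\frac{\pi}{1-\delta(1-\varepsilon)(1-\pi)},\qquad\pi=\Pr(M_n\ge x). \tag{11}
$$

The same formula gives $\hat Q$, with $\hat\pi=\Pr(\hat M_n\ge x+d)$. It is strictly increasing in $\pi$, and $\hat\pi<1-a^n\le\pi$. So $\hat Q<Q$.

*Step 4: (3) implies (4).* Fix $x\ge w(a)\ge0$. We must show that $g\equiv g_n(x)\le s(a)$. This is immediate for $n=0$, so let $n\ge1$. Put $b=\Pr(\hat W<x+g)$, so that $\hat w(t)\ge x+g$ exactly when $t\ge b$. If $a\ge b$, then $g\le\hat w(a)-x\le s(a)$.

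If $a<b$, define

$$
J=\mathbb E\big[s(U_n)\mathbf 1\{U_n\ge b\}\big],\qquad\mu=\inf_{a\le t<b}s(t).
$$

The difference $\max\{\hat w(U_n),x+g\}-\max\{w(U_n),x\}$ is at most $s(U_n)$ when $U_n\ge b$, and at most $g$ otherwise. So (2) gives $g\le\delta J+\delta b^ng$. Applying (3) at every $t\in[a,b)$ gives $\mu\ge\delta J+\delta b^n\mu$. Therefore

$$
g\le\frac{\delta J}{1-\delta b^n}\le\mu\le s(a).
$$

This completes part (i).

*Step 5: under regularity, adoption-safety implies (5).* By Step 2 the reform is an improvement. Suppose (5) fails at $a$, and let $v=z(a)\ge0$. There are then $n\ge1$, $x\ge v$ and $y$ such that

$$
\hat z(a)<y<v+g_n(x).
$$

On $[I_0,\infty)$, equation (2) reads $(1-\delta)g=\delta\,\mathbb E(\hat M_n-x-g)^+$, so $g_n$ is nonincreasing there. By continuity we may thus assume that $x=v$ or $x<I_0$. In both cases $\Pr(Z\ge x)>0$.

Start with one $\alpha$-arm and the outside option, and use the technology of Lemma 4. Fix $\varepsilon_1$ so that $v+(1-\varepsilon_1)g_n(x)>y$, and let $\varepsilon_2\to0$.

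Before the reform, the DM searches exactly when the initial arm has $Z<v$. Unless that search brings a jackpot, she adopts $\alpha$ with probability tending to one. Hence

$$
P\to1-\varepsilon_1\Pr(Z<v)\ge1-\varepsilon_1a .
$$

After the reform, the first search has index above $y$ for all small $\varepsilon_2$. Hence

$$
\hat P\le1-\varepsilon_1\Pr(\hat Z<y)<1-\varepsilon_1a .
$$

This bound does not depend on $\varepsilon_2$, so $\hat P<P$ for small $\varepsilon_2$. ■

**Proof of (6).** Let $b=\sup s^+$. Under the quantile coupling, the right side of (2) at $g=\delta b$ is at most $\delta b$. So $G\le\delta b$. For $x\ge I_0$, the same holds with $b=(\hat I_0-I_0)^+$. Conversely, $g_n(I_0)\ge\delta(\mathbb E\hat M_n-I_0)\to\delta(\hat I_0-I_0)$. Finally, $G$ is nonnegative and nonincreasing. ■

**Proof of Proposition 1.** The reform is an improvement. Use the usage coupling of Step 1, and let $a_i$ be the quantile of the $i$-th $\alpha$-arm to arrive. Let $E_i$ be the event that (8) holds before the reform and that, at the least such $k$, arm $i$ has the highest quantile among the $\alpha$-arms in $C_k$. Then $Q=\sum_i\Pr(E_i)$.

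Raising $a_i$ preserves $E_i$. It does not affect (8) before arm $i$ arrives, it preserves (8) at $k$, and arm $i$ remains highest at all stages in between. Hence

$$
\Pr(E_i\cap\{a_i\ge\delta\})\ge(1-\delta)\Pr(E_i).
$$

Since $\Pr(T=0)=1-\delta$, on this event $A_k=I_0$ and $\hat A_k=\hat I_0\ge I_0$. By (6), $\hat A_k\ge A_k+G(A_k)$. As in Step 1, (8) then holds after the reform. Summing over $i$ gives the bound.

For sharpness, let an $\alpha$-arm pay $2$ on its first use and $1$ thereafter. Let the reform raise the first payoff by any positive amount. Use the stationary environment of Step 3 with $n=1$ and $x=1$. Then $\pi=1$ and $1<x+d\le\hat I_0$, so $\hat\pi=1-\delta$. By (11), $Q=1$ and $\hat Q\to1-\delta$ as $\varepsilon\to1$. ■

**Proof of Theorem 2.**

*Step 1: the value function.* The argument follows Whittle (1980). Let $S_j$ consist of technology $j$ and the arms it has brought, with the initial arms assigned to $S_1$. Take the variables $Y_{S_j}$ to be independent and put $\Psi=\mathbb E\max_jY_{S_j}$. For each $j$,

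$$
\Psi=\mathbb E\,V(S_j;m_j),\qquad m_j=\max\{0,\max_{i\ne j}Y_{S_i}\}.
$$

Integrating the Bellman inequality for $V(S_j;m)$ over $m_j$ shows that $\Psi$ satisfies the Bellman inequality for every option in $S_j$. If that option has the highest index overall, its index is at least $m_j$, and Lemma 1(a) gives equality. So $\Psi$ is the value and the index policy is optimal. Applying (10) and Lemma 1(b) to one $S_j$ at a time shows that an improvement weakly raises $\Psi$.

*Step 2: part (i).* The definitions of $h^\pm$ imply $\hat L(x+h^-)\ge L(x)\ge\hat L(x+h^+)$ for all real $x$. Let $\Psi(t)$ and $\hat\Psi(t)$ be the values when every flow payoff of category $\alpha$ is raised by $t$. This shifts effective values by $t$, so Step 1 gives

$$
\Psi(h^-)\le\hat\Psi(0),\qquad\hat\Psi(-h^+)\le\Psi(0).
$$

Keeping the policy that is optimal at $t=0$ gives $\Psi(t)\ge\Psi(0)+tQ$, and likewise after the reform. Therefore

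$$
h^-Q\le\hat\Psi(0)-\Psi(0)\le h^+\hat Q .
$$

*Step 3: making the DM switch technologies.* Assume $W,\hat W\ge0$. Then $\hat L-L$ is constant on $(-\infty,0]$, so the reform is an improvement exactly when $h^-\ge0$. If it is not an improvement, Step 2 of the proof of Theorem 1 gives $\hat Q=0<Q$, with a useless second technology. This settles (ii) and (iii) in that case. Assume from now on that $\hat L\ge L$ everywhere.

Start with only the outside option. The first search with technology $j\in\{1,2\}$ brings $n_j\ge1$ arms of category $\alpha$ with probability $p_j$, and a jackpot otherwise. Later searches take one of two forms.

- **(A)** They are costly and empty. Set $x_j=\hat x_j=-1$.
- **(B)** Each brings one $\alpha$-arm at cost $k_j/(1-\delta)>0$, and $n_j=1$. Let $x_j$ solve $x_j=\delta\,\mathbb E\max\{W,x_j\}-k_j$, and define $\hat x_j\ge x_j$ likewise.

In both cases, (7) gives the value $\max\{m,x_j\}$ for later searches before the reform and $\max\{m,\hat x_j\}$ after it. Define

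$$
\Delta_j=\mathbb E\max\{\hat M_{n_j},\hat x_j\}-\mathbb E\max\{M_{n_j},x_j\}\ge0 .
$$

Suppose $\Delta_2>0$. Fix $\theta>\Delta_1/\Delta_2$ and let $p_2=\theta p_1$. Choose $p_1>0$, and then $\eta>0$, so small that $p_1,p_2<1$ and

$$
\frac{\delta p_1\Delta_1}{1-p_1}<\delta p_2\Delta_2-\eta. \tag{12}
$$

With $R$ large, choose nonnegative first costs such that, at the initial search states, $V_1^S(0)=0$ and $V_2^S(0)=-\eta$.

Before the reform, the DM starts with technology 1 and never uses technology 2. Thus $Q=\delta p_1\rho$. In case (A), $\rho=1$. In case (B), $\rho=\pi/(1-\delta(1-\pi))$ with $\pi=\Pr(W\ge x_1)$.

The reform raises $V_j^S(0)$ by $\delta p_j\Delta_j$. On $[0,R]$, the slope of $\hat V_1^S$ is at most $p_1$. So $\hat\sigma_1$ is at most the left side of (12). Since $\hat V_2^S$ is nondecreasing, $\hat\sigma_2$ is at least the right side. The DM now starts with technology 2, so $\hat Q\le\delta p_2$ and

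$$
\hat Q/Q\le\theta/\rho. \tag{13}
$$

*Step 4: part (ii).* In case (A), $\Delta_j=\mathbb E\,s(U_{n_j})$. If $\mathbb E\,s(U_n)$ is not constant over $n\ge1$, we can take $\theta<1$, and usage falls by (13). If it equals a constant $t$, then $\int_0^1(s(a)-t)a^{n-1}da=0$ for all $n\ge1$. Hence $s=t$ almost everywhere, and $t>0$ because the laws differ. Conversely, such a shift has $h^-=h^+=t$, and part (i) applies.

*Step 5: part (iii).* Because the laws differ, $h^+>0$. Part (i) gives the lower bound at every speed. In case (B), fix $k_1,k_2>0$ with $\hat r(k_2)>r(k_2)$, and let $\delta\to1$ as in Remark 1.

The equation $\delta L(x_j)-(1-\delta)x_j=k_j$ gives $x_j\to r(k_j)$, and likewise $\hat x_j\to\hat r(k_j)$. Hence

$$
\Delta_j=(\hat x_j-x_j)/\delta\to\hat r(k_j)-r(k_j).
$$

Since $L(r(k_1))>0$, the probability $\pi$ stays bounded away from zero, so $\rho\to1$. By (13),

$$
\inf\frac{\hat Q}{Q}\le\frac{\hat r(k_1)-r(k_1)}{\hat r(k_2)-r(k_2)}.
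$$

Taking the infimum over $k_1$ and $k_2$ gives $h^-/h^+$.

*Step 6: part (iv).* Choose $x>0$ small enough that $\Pr(Z\ge x)>0$ and $k\equiv\delta\,\mathbb E\max\{W,x\}-x\ge0$. Start with only the outside option.

Technology 1 begins with $N$ free, empty searches. Each later search brings one $\alpha$-arm at cost $k/(1-\delta)$. By (7), its index is $\delta^jx>0$ when $j$ empty searches remain. After the reform, its initial index is at most $\delta^N\hat x^+$, where $\hat x$ solves $\hat x=\delta\,\mathbb E\max\{\hat W,\hat x\}-k$.

The first search with technology 2 brings, with probability $p$, one $\alpha$-arm and a riskless rival paying $y$. Otherwise it brings a jackpot. Later searches are costly and empty. Let $\eta=\delta p(\hat L(y)-L(y))/2$. With $R$ large, choose the cost so that $V_2^S(0)=-\eta$. Then $\hat V_2^S(0)=\eta$, so $\sigma_2<0$ and $\hat\sigma_2\ge\eta$. Take $N$ such that $\delta^N\hat x^+<\eta$.

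Before the reform, the DM uses technology 1 until she finds an arm with floor at least $x$, so $P=1$. After the reform, she starts with technology 2, so $\hat P\le p$. ■
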